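# Towards a Short Proof for One-shot Cardinality Solvers: Notes on the Gumbel-Sinkhorn Constraint-Violation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel-Sinkhorn layer enforces a cardinality constraint approximately, by perturbing scores and solving an entropic optimal transport problem. The main theorem of Wang et al. (2023, Proposition 2.4) bounds its expected constraint violation. Their argument integrates the reciprocal of a random gap, so it has to discard near-ties and track the random ranking. This note gives a short, self-contained proof in which each item pays a bounded charge, determined by its distance to the selection threshold. The resulting bound is stronger and has no failure probability. We also observe that a slip in one integral leaves a stray factor in the printed statement, making it false for some parameters. We prove the corrected statement for all parameters, and the printed statement for exactly those noise and confidence levels at which it is true.

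## 1 Introduction

One-shot neural solvers are trained on relaxed solutions and evaluated on discrete ones, so the distance between the two needs to be controlled. Wang et al. (2023), cited below as [W], study this distance when $k$ of $m$ items are selected by a Sinkhorn layer (CardNN-S). Their main theorem concerns the variant with Gumbel noise (CardNN-GS). It gives a bound that is linear in the temperature, even when scores are tied.

The argument in [W, Eqs. (16)–(70)] is the only earlier one we know. It has three sources of difficulty: 1) it imports a bound proportional to the reciprocal gap from Xie et al. (2020); 2) this reciprocal has infinite mean, which forces a truncation and a long estimate of the truncated integral; 3) it sums over all rankings of the perturbed scores. The third step also treats dependent comparisons as independent. For three equal scores and $k=1$, [W, Eq. (29)] assigns probability $1/4$ to each of six disjoint events.

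Table 1: Comparison of the two arguments.

| | Wang et al. (2023) | this note |
|---|---|---|
| deterministic bound | reciprocal gap, imported | bounded charges, proved here |
| random ranking | sum over permutations | one transposition |
| integration | singular, truncated | $\int_0^\infty ds/(1+e^{s/\tau})=\tau\log 2$ |
| conclusion | probability $1-\epsilon$ | unconditional |

**This note makes three contributions:**

• **A Short Proof.** The tools are the AM-GM inequality, an exchange of two coordinates, and one comparison of power series.

• **A Stronger Bound.** The proof gives a rational function of the score differences that does not involve $\epsilon$. The bound of [W] follows with no loss in the constant.

• **The Exact Range of the Printed Statement.** We locate the stray factor and determine when the inequality survives it.

## 2 Constraint Violation of Cardinality Layers

Throughout, $1\le k<m$ and $\tau,\sigma>0$. We write

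$$S(y)=\frac1{1+e^{-y}},\qquad K(s)=S(-s/\tau).$$

On $[0,\infty)$ the function $K$ is decreasing and convex, and its integral is $\tau\log2$.

### 2.1 CardNN-S: A Bound by Margins

Let $\mathbf x\in\mathbb R^m$ have distinct entries, and let $H$ index the $k$ largest. The transport plans of [W] are $2\times m$ matrices with columns $(1-t_i,t_i)^\top$. The cost columns are $(x_i,-x_i)^\top$, up to row constants that do not affect the minimizer. The converged Sinkhorn plan $\mathbf T^{\rm soft}$ therefore solves

$$\min_{\mathbf t\in[0,1]^m}\ \sum_i\Big(-2x_it_i+\tau t_i\log t_i+\tau(1-t_i)\log(1-t_i)\Big)\qquad s.t.\quad\sum_it_i=k. \tag{1}$$

The temperature enters as in [W, Algorithm 1]. The discrete plan $\mathbf T^{\rm hard}$ has $t_i=\mathbf 1[i\in H]$, and the violation is $V(\mathbf x)=\|\mathbf T^{\rm hard}-\mathbf T^{\rm soft}\|_F$.

**Definition 2.1** (Margin). Let $\theta_i$ be the $k$-th largest entry of $\mathbf x$ after $x_i$ is removed. The margin of item $i$ is $\gamma_i=|x_i-\theta_i|$.

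*Remark* 2.2 (Meaning of the margin). The margin is the distance from $x_i$ to the nearest score on the other side of the top-$k$ cut. In particular, $x_i-x_j\ge\max(\gamma_i,\gamma_j)$ whenever $i\in H$ and $j\notin H$.

**Proposition 2.3.** *The violation satisfies $V(\mathbf x)\le\sum_{i=1}^mK(\gamma_i)$ (proof in Appendix C.1).*

### 2.2 CardNN-GS: A Bound in Expectation

Fix scores $\phi_1\ge\dots\ge\phi_m$, with ties allowed. Let $x_i=\phi_i+\sigma g_i$, where the $g_i$ are independent standard Gumbel variables. The $x_i$ are almost surely distinct. The constraint violation is $CV=\mathbb E\,V(\mathbf x)$.

Put $d_{ij}=\phi_i-\phi_j$ and $\delta=d_{k,k+1}$. For $\epsilon\in(0,1)$ and $c>0$, put $L=-\log(1-\epsilon)$ and

$$\Omega_c(i,j)=w_{ij}\,\frac{2\sigma\log\left(c+c\,\frac{|d_{ij}|+2\sigma}{\sigma L}\right)+|d_{ij}|\left(\frac\pi2+\arctan\frac{d_{ij}}{2\sigma}\right)}{(1-\epsilon)(d_{ij}^2+4\sigma^2)},\qquad w_{ij}=S\Big(\frac{\phi_k-\phi_i}\sigma\Big)S\Big(\frac{\phi_j-\phi_{k+1}}\sigma\Big).$$

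The inequality to be proved is

$$CV\le(\log2)\,m\tau\sum_{i\ne j}\Omega_c(i,j). \tag{2}$$

It is printed in [W, Proposition 2.4] with $c=\sigma$. That value comes from [W, Eq. (52)], where $\log z$ should read $\log(\sigma z)$. Correcting the integral gives $c=1$. With $c=1$ the bound, like $CV$, is unchanged by a common rescaling of $\phi,\sigma,\tau$. We treat both versions together, using the value of the logarithm at a tie:

$$\ell_c=\log\big(c\,(1+2/L)\big).$$

**Proposition 2.4.** *For all $m,k,\phi,\tau,\sigma$,*

$$CV\le(\log2)\,m\tau\,(A+B),\qquad A=\sum_{i\le k<j}\frac{2\sigma}{d_{ij}^2+4\sigma^2},\quad B=\frac{\delta/\sqrt2}{\delta^2+4\sigma^2}. \tag{3}$$

*If $\ell_c\ge2(1-\epsilon)$, then $A+B\le\sum_{i\ne j}\Omega_c(i,j)$, so Eq. (2) holds.*

*Proof sketch:* By Proposition 2.3, it suffices to count small margins. Exchanging two coordinates reduces this count to near-ties of pairs $i\le k<j$, whose differences are logistic. Integrating the count against $-K'$ gives Eq. (3). Dropping nonnegative terms from $\sum\Omega_c$ gives the comparison. The full proof is in Appendix C.2. □

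**Corollary 2.5** (proof in Appendix C.3).

*(i) The corrected inequality, Eq. (2) with $c=1$, holds for every $\sigma>0$ and every $\epsilon\in(0,1)$.*

*(ii) Given $\sigma$ and $\epsilon$, the printed inequality, Eq. (2) with $c=\sigma$, holds for all $m,k,\phi,\tau$ if and only if $\ell_\sigma\ge2(1-\epsilon)$. This condition is met whenever $\sigma\ge1$ or $\epsilon\le\sigma/4$.*

*Remark* 2.6 (The role of $\epsilon$). In [W], Eq. (2) is asserted with probability at least $1-\epsilon$, because the expectation is conditioned on the absence of near-ties. Here no outcome is discarded. Conditioning cannot make the printed version true for all parameters: for equal scores, $\sigma=0.01$ and $\epsilon=0.05$, its right side is negative.

## 3 Conclusions

Charging each item by its margin removes the singularity from the analysis of CardNN-GS, and with it the need for a failure probability. Eq. (3) also shows both regimes of interest directly. It is finite at ties, and for $\delta>0$ its right side tends to $(\log2)m\tau/(\sqrt2\,\delta)$ as $\sigma\to0^+$. This improves the constant in [W, Proposition C.2].

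## References

B. Amos, V. Koltun, and J. Z. Kolter. The limited multi-label projection layer. arXiv:1906.08707, 2019.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35, 2006.

R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 67, 1994.

M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

A. Goldberg, G. Fanti, and N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.

M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.*, 5, 1977.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[W] R. Wang, L. Shen, Y. Chen, X. Yang, D. Tao, and J. Yan. Towards one-shot neural combinatorial solvers: Theoretical and empirical notes on the cardinality-constrained case. *ICLR*, 2023.

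J. Weed. An explicit analysis of the entropic penalty in linear programming. arXiv:1806.01879, 2018.

Y. Xie, H. Dai, M. Chen, B. Dai, T. Zhao, H. Zha, W. Wei, and T. Pfister. Differentiable top-k operator with optimal transport. arXiv:2002.06504, 2020.

## A Related Work

**Entropic Top-$k$ Selection.** The transport formulation and the reciprocal-gap bound used in [W] are from Xie et al. (2020). Up to scaling, Eq. (1) is the layer of Amos et al. (2019), who derive its logistic optimality condition. Exponential convergence of entropic penalties in linear programming is due to Cominetti & San Martín (1994), with explicit constants by Weed (2018). Proposition 2.3 is an item-by-item estimate of this kind.

**Margins under Random Perturbation.** Leave-one-out thresholds are the device behind the isolation lemma (Mulmuley et al., 1987) and its continuous form (Beier & Vöcking, 2006). Goldberg et al. (2026) use a threshold representation to prove smoothness of Gumbel top-$k$ inclusion probabilities. Friedlander (2026) bounds optimality gaps under Gaussian noise. These bounds are uniform in the base scores, whereas Eq. (2) requires decay in their differences. The exchange inequality in Lemma C.1 is the classical "decreasing in transposition" property (Hollander et al., 1977). The logistic law of a Gumbel difference is standard, and the idea of comparing it with $1/(d^2+4)$ comes from [W, Eq. (45)].

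## B Limitations

1) As in [W], Sinkhorn is assumed to have converged.

2) When $0<\ell_\sigma<2(1-\epsilon)$, we show that the printed inequality fails for the full expectation. We do not study conditional variants with the stray factor in this range. The corrected inequality holds there unconditionally.

## C Proof of Theorems

The proofs use no result from the works cited above.

### C.1 Proof of Proposition 2.3

*Proof.* Let $\eta_i=|t_i-\mathbf 1[i\in H]|$. Since $\sum_it_i=k$, the sums $\sum_{i\in H}\eta_i$ and $\sum_{j\notin H}\eta_j$ have a common value $M$. Hence $V^2=2\sum_i\eta_i^2\le4M^2$.

The entropy has infinite slope at $0$ and $1$, so the minimizer of Eq. (1) is interior. It therefore satisfies $\tau\log\frac{t_i}{1-t_i}=2x_i-\lambda$ for a multiplier $\lambda$. For $i\in H$ and $j\notin H$, this and $\eta_i+\eta_j\ge2\sqrt{\eta_i\eta_j}$ give

$$e^{-2(x_i-x_j)/\tau}=\frac{\eta_i\eta_j}{(1-\eta_i)(1-\eta_j)}\ge\left(\frac{\sqrt{\eta_i\eta_j}}{1-\sqrt{\eta_i\eta_j}}\right)^2. \tag{4}$$

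Thus $\eta_i\eta_j\le K(x_i-x_j)^2\le K(\gamma_i)K(\gamma_j)$, by Remark 2.2. Summing over these pairs and applying AM-GM,

$$V^2\le4M^2\le4\sum_{i\in H}K(\gamma_i)\sum_{j\notin H}K(\gamma_j)\le\Big(\sum_{i=1}^mK(\gamma_i)\Big)^2.\qquad\square$$

### C.2 Proof of Proposition 2.4

Both sides of Eq. (3) are unchanged when $\phi,\tau,\sigma$ are divided by $\sigma$. We therefore take $\sigma=1$ until Eq. (3) is proved. For $s>0$, write $p_{ij}(s)=P(|x_i-x_j|\le s)$. We need two lemmas.

**Lemma C.1.** $\ \sum_{i=1}^mP(\gamma_i\le s)\le m\sum_{i\le k<j}p_{ij}(s)$.

*Proof.* The log-density of $\mathbf x$ is $\sum_l(\phi_l-x_l-e^{\phi_l-x_l})$. If $\phi_u\ge\phi_v$ and $x_u<x_v$, exchanging $x_u$ and $x_v$ adds $(e^{\phi_u}-e^{\phi_v})(e^{-x_u}-e^{-x_v})\ge0$ to it. The exchange preserves volume, so it maps any event inside $\{x_u<x_v\}$ to one that is at least as likely.

Fix $i\le k$. Among the $k$ largest entries other than $x_i$, one has an index $j>k$. So either $\theta_i$ has an index above $k$, or $\theta_i=x_a<x_j$ with $a\le k$. Hence $\{\gamma_i\le s\}$ is covered, as $j>k$ varies, by the events

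$$\{|x_i-x_j|\le s\}\qquad\text{and}\qquad\{|x_i-x_a|\le s,\ x_a<x_j\}\quad(a\le k,\ a\ne i).$$

Exchanging $x_a$ and $x_j$ maps each event of the second kind into the first. Therefore $P(\gamma_i\le s)\le k\sum_{j>k}p_{ij}(s)$.

Now fix $j>k$. Among the $m-k$ smallest entries other than $x_j$, the largest is $\theta_j$, and one has an index $i\le k$. The same argument, with the events $\{|x_j-x_a|\le s,\ x_i<x_a\}$ for $a>k$, $a\ne j$, gives $P(\gamma_j\le s)\le(m-k)\sum_{i\le k}p_{ij}(s)$. Adding the bounds for all $m$ items proves the lemma. □

**Lemma C.2.** *If $d=d_{ij}\ge0$, $i\ne j$, and $0<s\le\max(2,d/\sqrt2)$, then $p_{ij}(s)\le2s/(d^2+4)$.*

*Proof.* The variables $e^{-g_i}$ are independent unit exponentials, so $P(g_i-g_j\le y)=\mathbb E\exp(-e^{-y}e^{-g_j})=S(y)$. Hence

$$p_{ij}(s)=S(s-d)-S(-s-d)=\frac{\sinh s}{\cosh s+\cosh d}.$$

It remains to show that the following quantity is nonnegative:

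$$2(\cosh s+\cosh d)-(d^2+4)\frac{\sinh s}s=\sum_{n\ge1}\frac1{(2n+1)!}\left[\frac{d^{2n+2}}{n+1}+(4n-2)s^{2n}-d^2s^{2n}\right].$$

If $s\le d/\sqrt2$, then $d^{2n}\ge2^ns^{2n}\ge(n+1)s^{2n}$. If $s\le2$, then AM-GM gives $d^2s^{2n}\le\frac{d^{2n+2}+ns^{2n+2}}{n+1}$, and $\frac{ns^2}{n+1}\le4n-2$. In either case every bracket is nonnegative. □

*Proof of Proposition 2.4.* Let $G(s)=\frac1m\sum_iP(\gamma_i\le s)$ and $r=\max(2,\delta/\sqrt2)$. Then

$$G(s)\le As+2Br\,\mathbf 1[s>r].$$

For $s\le r$ this follows from the two lemmas, because $d_{ij}\ge\delta$ when $i\le k<j$. For $s>r$ the right side is at least $(2r+\sqrt2\,\delta r)/(\delta^2+4)\ge1$.

Now use Proposition 2.3 and write $K(\gamma)=\int_\gamma^\infty(-K'(s))\,ds$:

$$CV\le m\int_0^\infty G(s)(-K'(s))\,ds\le m\big(A\,\tau\log2+2Br\,K(r)\big).$$

Convexity gives $2rK(r)\le\int_0^{2r}K\le\tau\log2$. This proves Eq. (3).

For the comparison, let $\sigma$ be arbitrary again. Every logarithm in $\Omega_c$ is at least $\ell_c>0$, and every factor $\frac\pi2+\arctan(\cdot)$ is positive, so terms may be dropped freely. For $i\le k<j$, the two factors $\alpha,\beta$ of $w_{ij}$ are at most $1/2$. Since $\phi_k\ge\phi_{k+1}$,

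$$w_{ij}+w_{ji}\ge\alpha\beta+(1-\alpha)(1-\beta)=\tfrac12+\tfrac12(1-2\alpha)(1-2\beta)\ge\tfrac12.$$

Keep the logarithmic terms of all these pairs, in both orders. Keep the arctangent terms only for $(k,k+1)$ and $(k+1,k)$. Their weights are at least $1/4$, and their factors $\frac\pi2\pm\arctan\frac\delta{2\sigma}$ sum to $\pi$. Therefore

$$\sum_{i\ne j}\Omega_c(i,j)\ge\frac{\ell_c}{2(1-\epsilon)}\,A+\frac{\pi\delta/4}{\delta^2+4\sigma^2}\ge A+B,$$

because $\pi/4>1/\sqrt2$. □

### C.3 Proof of Corollary 2.5

*Proof.* **Sufficiency.** If $c\ge1$, convexity of $1/y$ gives

$$\ell_c\ge\int_L^{L+2}\frac{dy}y\ge\frac2{1+L}\ge2e^{-L}=2(1-\epsilon).$$

If $c\ge4\epsilon$, then $L\le\epsilon/(1-\epsilon)$ and convexity of the exponential give

$$e^{\ell_c}\ge8-4\epsilon\ge(1-\epsilon)e^2+\epsilon\ge e^{2(1-\epsilon)}.$$

With Proposition 2.4, this proves (i) and the sufficiency claims in (ii).

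**Necessity.** Take $m=2$, $k=1$ and $\phi_1=\phi_2$. Then $\eta_1=\eta_2$, and the equality in Eq. (4) gives $V=2K(|x_1-x_2|)$. The density of $x_1-x_2$ is bounded and continuous, with value $1/(4\sigma)$ at zero. By dominated convergence, $CV/\tau\to(\log2)/\sigma$ as $\tau\to0^+$. The right side of Eq. (2), divided by $\tau$, equals

$$\frac{\log2}\sigma\cdot\frac{\ell_c}{2(1-\epsilon)}.$$

So Eq. (2) fails for small $\tau$ whenever $\ell_c<2(1-\epsilon)$. □
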